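\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\1}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ld}{\lambda}
\newcommand{\bl}{{\bm\lambda}}
\newcommand{\bn}{{\bm\nu}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\dg}{^{\dagger}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal dimension exponents for parallel certification\\ of quantum channels}
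\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study certification algorithms that make all their queries to an unknown quantum channel in one parallel layer.
We show that every property of channels with input dimension $d$ that can be tested with $q\ge2$ sequential queries can be tested with $O(q^2d^{2-1/(q-1)})$ parallel queries.
For $d\ge4q$ we give a promise problem on unitary channels that is solved exactly with $q$ sequential queries and needs $\Omega((d/q)^{2-1/(q-1)})$ parallel ones.
Thus, for every fixed $q\ge2$, the worst-case cost of parallelization is $\Theta(d^{2-1/(q-1)})$.
We also determine the cost of certifying that $q$ unknown unitaries multiply to the identity.
For fixed $q\ge2$ and $0<\eps_1<\eps_2<1$, deciding whether the product is $\eps_1$-close to or $\eps_2$-far from the identity in average-case distance takes $\Theta(d^{2-4/m})$ parallel queries, where $m=\max\{4,\lceil4q/3\rceil\}$, although $O(1)$ sequential queries suffice.
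For $q=2,3$ this also holds with $\eps_1=0$.
All bounds concern the number of queries, with two-sided error and no access to inverses.
\end{abstract}

\section{Introduction and previous work}\label{sec1}

An operation on a $d$-dimensional quantum system has about $d^2$ parameters even when it is unitary, and tomography has to pay for all of them.
Certification asks only whether the operation has a prescribed property, and it is often much cheaper; see \cite{MdW} for a survey.
The saving depends on how the device may be used.
In some experiments the output of one use can be fed into the next.
In others many uses are available, but only at the same time.
This paper determines how much the second restriction can cost.

We use the following setting.
A property is specified by two disjoint sets $\mathcal P$ and $\mathcal P'$ of channels from $\C^d$ to a finite-dimensional output system.
A tester for the property must satisfy two conditions:

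(1) (Completeness) every channel in $\mathcal P$ is accepted with probability at least $2/3$;

(2) (Soundness) every channel in $\mathcal P'$ is accepted with probability at most $1/3$.

A \emph{sequential} tester may apply arbitrary quantum operations between its queries.
A \emph{parallel} tester prepares a probe state, applies the channel to $n$ of its registers, and measures.
Both may use ancillas of any finite dimension, and neither may query an inverse.
The same definitions apply when there are several unknown channels.
For unitaries we use the average-case distance
\[
\dist(U,V)=\sqrt{1-|\tr(U\dg V)|^2/d^2}\,.
\]

Xie \cite{Xie} gave a parallel tester, built on the Schur-Weyl decomposition, that distinguishes $\dist(U,V)=0$ from $\dist(U,V)\ge\eps$ with $O(d^2/\eps)$ queries.
In fixed dimension this improves on the $O(\eps^{-2})$ queries used by the Choi state method.
That work asks which irreducible representations make the best probes, and whether the approach is useful for other properties and for noisy operations.
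It also points out that one can test whether two unitaries are inverse to each other.
The natural way to do so composes them, and therefore uses two layers of queries.

Parallel strategies are known to be optimal for several important tasks.
These include the perfect discrimination of two unitaries \cite{DFY}, covariant estimation \cite{CDP}, classical shadow estimation of unitaries for observables of constant effective size \cite{HLSZY}, and unitary tomography in diamond distance \cite{HLY}.
They are not always optimal.
There are ensembles of channels \cite{HHLW} and of unitaries \cite{BMQ} for which two sequential queries are strictly better than two parallel ones.
Transposing an unknown unitary, a task with quantum output, takes $O(d\log d)$ sequential queries but $\Omega(d^2)$ parallel queries at constant fidelity \cite{Transp}.
In the other direction, port-based teleportation replaces any fixed number of sequential queries by $O(d^2)$ parallel ones \cite{IH,PLLP}.
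For decision problems with a fixed number of sequential queries, we are not aware of an earlier general upper bound of order $o(d^2)$, or of a lower bound growing faster than $d$.

Our first result closes this gap.
Let $P(d,q)$ be the largest parallel query complexity of a property that has a sequential tester with $q$ queries.
We prove that there are absolute constants $c,C>0$ such that
\begin{equation}\label{eq:main}
c\,(d/q)^{2-\frac1{q-1}}\le P(d,q)\le C\,q^2\,d^{\,2-\frac1{q-1}}\qquad(q\ge2,\ d\ge4q).
\end{equation}
Two sequential queries are thus worth $\Theta(d)$ parallel ones in the worst case, three are worth $\Theta(d^{3/2})$, and four are worth $\Theta(d^{5/3})$.
The upper bound holds for all channels and measurements, noisy or not.
Apart from copies of the original tester's first query, it uses only Choi states.
The lower bound holds already for unitary channels, and against every probe.
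So in the worst case no choice of irreducible representations improves the exponent.
The result is analogous to the near-optimal simulation of $q$ quantum queries to an $N$-bit string by about $N^{1-1/(2q)}$ classical queries \cite{AA,BGGS,BS,SSW}, with $d^2$ in the role of $N$.

Our second result concerns the test for inverses and its extension to $q$ unknown unitaries.
Fix $q\ge2$ and $0<\eps_1<\eps_2<1$.
We show that distinguishing $\dist(U_1\cdots U_q,\1)\le\eps_1$ from $\dist(U_1\cdots U_q,\1)\ge\eps_2$ takes
\begin{equation}\label{eq:main2}
\Theta\big(d^{\,2-4/m}\big)\ \text{parallel queries},\qquad m=\max\{4,\lceil4q/3\rceil\}.
\end{equation}
For $q=2,3,4,5,6$ the exponents are $1,\,1,\,4/3,\,10/7,\,3/2$.
The optimal tester that we construct uses fermionic probes, with different fillings for different unitaries.
For $q=2,3$ the result also holds when $\eps_1=0$.
In particular, at constant distance, testing $U=V\dg$ in parallel takes $\Theta(d)$ queries, while the swap test decides $U=V$ with $O(1)$ parallel queries.

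Section~\ref{sec2} collects the facts from representation theory that we need.
Section~\ref{sec3} proves \eqref{eq:main}, and Section~\ref{sec4} proves \eqref{eq:main2}.
Section~\ref{sec5} discusses what remains open.

\section{Review on representation theory}\label{sec2}

The facts in this section are standard; see \cite{FH,GW}.
The irreducible representations (irreps) of $\Un(d)$ are labelled by nonincreasing vectors $\ld\in\mathbb Z^d$.
We write $U_\ld$ for the representation matrix and $\chi_\ld$ for the character.
The dimension is
\begin{equation}\label{eq:weyl}
d_\ld=\prod_{i<j}\frac{\ld_i-\ld_j+j-i}{j-i}\,.
\end{equation}
By Schur-Weyl duality, the representation $U\mapsto(U\oplus\1)^{\otimes n}$ contains only partitions with at most $n$ boxes, whatever the size of the identity block.
Our lower bounds use no other information about the queries, so they also hold for controlled queries.

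For a partition $\ld$ with $|\ld|$ boxes, let $f_\ld$ be the dimension of the corresponding irrep of the symmetric group.
Then $f_\ld=\sum_\square f_{\ld-\square}$, summed over the removable boxes, and
$d_\ld=\frac{f_\ld}{|\ld|!}\prod_{(i,j)\in\ld}(d+j-i)$.
Call a box \emph{high} if its row index is at most $d/2$, and \emph{low} otherwise.
We have
\begin{equation}\label{eq:remove}
\sum_{\square}\frac{d_{\ld-\square}}{d_\ld}\le d,\qquad
\sum_{\square\text{ high}}\frac{d_{\ld-\square}}{d_\ld}\le\frac{2|\ld|}{d}\,.
\end{equation}
The first inequality holds because each $\ld-\square$ occurs in $U_\ld\otimes\bar U$.
The second follows from $d_{\ld-\square}/d_\ld=|\ld|f_{\ld-\square}/((d+j-i)f_\ld)$ for $\square=(i,j)$.

For $d\ge3$ and $s,t\ge0$ put $\mu(s,t)=(s,0,\dots,0,-t)$.
This irrep occurs in $\mathrm{Sym}^s\otimes\overline{\mathrm{Sym}^t}$, its dual is $\mu(t,s)$, and
\begin{equation}\label{eq:dimmu}
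d_{\mu(s,t)}=\frac{s+t+d-1}{d-1}\binom{s+d-2}{s}\binom{t+d-2}{t}.
\end{equation}
An irrep contains a nonzero vector fixed by $\Un(d-1)$ if and only if it is some $\mu(s,t)$, and the fixed vector is then unique up to scale.
On the unit sphere of $\C^d$, the polynomials of bidegree $(a,a)$ in $(y,\bar y)$ form the representation $\bigoplus_{j\le a}\mu(j,j)$.

We use Pieri's rule in the following form.
The tensor product of $\ld$ with $\mathrm{Sym}^s$ is multiplicity free.
Its components are obtained by increasing entries of $\ld$ by a total of $s$, and only the first entry in each run of equal entries can increase.
For $\overline{\mathrm{Sym}^t}$, entries decrease by a total of $t$, and only the last entry of each run can decrease.

The irreps of $G=\Un(d)^k$ are tuples $\bl=(\ld^1,\dots,\ld^k)$, of dimension $d_\bl=\prod_id_{\ld^i}$.
Let $c^{\bn}_{\bl\bmu}$ be the multiplicity of $\bn$ in $\bl\otimes\bmu$.
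A representation of $G$ has \emph{degree at most $n$} if it contains only tuples of partitions with at most $n$ boxes each.
Integrals are taken with respect to the normalized Haar measure.
The functions $\sqrt{d_\bl}\,(U_\bl)_{ij}$ are orthonormal in $L^2(G)$.
Finally, $\kett X=\sum_{ij}X_{ij}\ket i\ket j$, and an \emph{effect} is an operator $E$ with $0\le E\le\1$.

\section{Testing an arbitrary property in parallel}\label{sec3}

Teleportation without correction applies a channel stored in a Choi state, but it succeeds only with probability $d^{-2}$.
We do not need a successful run, only an estimate of the acceptance probability.
We therefore average the corresponding observable over all choices of stored copies and apply Chebyshev's inequality.
Such averages are quantum versions of Hoeffding's U-statistics, and they were used for state certification in \cite{BOW}.

\begin{thm}\label{thm:upper}
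Consider a sequential tester that makes $q\ge2$ queries to a channel $\mathcal N$ with input dimension $d$, and let $p$ be its acceptance probability.
For $0<\eta<1$ there is a parallel algorithm that makes $O(q^2\eta^{-2}d^{2-1/(q-1)})$ queries and, for every $\mathcal N$, estimates $p$ with error less than $\eta$ with probability at least $9/10$.
\end{thm}

\begin{proof}
Put $k=q-1$, and let $\Phi$ be the maximally entangled state of dimension $d$.
A block of type $0$ is the state of the tester, including its memory, just after its first query.
A block of type $i\in\{1,\dots,k\}$ is a Choi state $(\mathrm{id}\otimes\mathcal N)(\Phi)$ on registers $R_iB_i$.
We prepare $N$ blocks of each type, using $qN$ parallel queries.

Consider the following experiment on one block of each type.
Continue the tester from the block of type $0$.
When it wants to make query $i+1$ on a register $A$, measure $\{\Phi,\1-\Phi\}$ on $AR_i$.
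Reject on the second outcome, and otherwise continue with $B_i$ as the answer.
Let $E$ be the effect of acceptance, and put $O=d^{2k}E$.
When $R_iB_i$ holds the Choi state, the successful branch of step $i$ is the map $d^{-2}\mathcal N$ from $A$ to $B_i$.
Hence $O$ has expectation $p$.

For $S\subseteq\{0,\dots,k\}$, let $O_S$ be the operator on the blocks in $S$ obtained by taking the expectation of $O$ over the other blocks.
Then $O_S=d^{2|S\setminus\{0\}|}E_S$.
Here $E_S$ is the effect of the same experiment, with the blocks outside $S$ replaced by ordinary queries.

Suppose $S$ is nonempty and $0\notin S$.
At the first step belonging to $S$, the register $A$ is in a state $\alpha$ that is uncorrelated with the blocks in $S$.
For any state $\gamma$ of $R_i$ the step succeeds with probability $\tr(\alpha^{\mathsf T}\gamma)/d\le1/d$, so $\|E_S\|\le1/d$.
Since $O_S\ge0$ has expectation $p\le1$, its second moment $\zeta_S$ is at most $\|O_S\|$.
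Therefore
\[
\zeta_S\le d^{2|S|-1}\quad(0\notin S\ne\emptyset),\qquad
\zeta_S\le d^{2|S|-2}\quad(0\in S),\qquad \zeta_\emptyset=p^2 .
\]

We measure the average $\bar O$ of the $N^q$ copies of $O$, one for each choice of one block per type.
Its expectation is $p$.
If two choices agree exactly on the types in $S$, the product of the two observables has expectation $\zeta_S$.
This happens for a fraction at most $N^{-|S|}$ of the pairs of choices, so
\[
\mathrm{Var}\,\bar O\le\sum_{S\ne\emptyset}N^{-|S|}\zeta_S
\le\frac1d\sum_{j=1}^k\binom kj\Big(\frac{d^2}N\Big)^j+\frac1N\sum_{j=0}^k\binom kj\Big(\frac{d^2}N\Big)^j .
\]
Take $L=30k/\eta^2$ and $N=\lceil Ld^{2-1/k}\rceil$.
Then $(d^2/N)^j\le dL^{-j}$ for $j\le k$, and $N\ge Ld$.
The variance is at most $(1+1/L)^k-1+(1+1/L)^k/L\le3k/L=\eta^2/10$.
Chebyshev's inequality completes the proof.
\end{proof}

We turn to lower bounds.
Given a probability distribution $(p_\bl)$ on the tuples of $k$ partitions with at most $n$ boxes each, put
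\[
\ket{\psi_U}=\bigoplus_\bl\sqrt{p_\bl/d_\bl}\;\kett{U_\bl},\qquad U\in G=\Un(d)^k .
\]
A \emph{canonical function of degree $n$} is a function $F(U)=\bra{\psi_U}E\ket{\psi_U}$, where $E$ is an effect.
These probes are familiar from covariant estimation \cite{CDS,CDP}.
The next lemma is the usual reduction to them.

\begin{lem}\label{lem:canon}
Let $\pi$ be a unitary representation of $G$ of degree at most $n$, let $v$ be a unit vector, and let $E_A$ be an effect depending continuously on $A\in G$.
Then $F(U)=\int\bra v\pi(UA)\dg E_A\,\pi(UA)\ket v\dd A$ is a canonical function of degree $n$.
\end{lem}

\begin{proof}
Let $p_\bl$ be the squared norm of the $\bl$-isotypic component of $v$.
Regard $\Psi_U:A\mapsto\pi(UA)v$ as a square-integrable vector-valued function on $G$.
By Schur's lemma,
\[
\av{\Psi_U,\Psi_V}=\sum_\bl p_\bl\,\chi_\bl(U^{-1}V)/d_\bl=\av{\psi_U|\psi_V}.
\]
So there is a contraction $J$ with $J\psi_U=\Psi_U$ for all $U$.
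Take $E=J\dg\hat EJ$, where $\hat E$ acts on vector-valued functions as pointwise multiplication by $E_A$.
\end{proof}

The following bound on the Fourier coefficients of a canonical function underlies Theorems~\ref{thm:lower} and~\ref{thm:prodlower}.
Its first step is the Cauchy-Schwarz argument that bounds trace distance by the Bures $\chi^2$-divergence (see, e.g., \cite{BOW}).

\begin{lem}\label{lem:fourier}
Let $F$ be a canonical function with weights $(p_\bl)$.
Let $h$ be a linear combination of matrix entries of an irrep $\bmu$ of $G$, with $\|h\|_{L^2}=1$.
Then
\begin{equation}\label{eq:fourier}
\Big|\int hF\Big|^2\le\frac2{d_\bmu}\sum_{\bl,\bn}c^\bn_{\bl\bmu}\,
\min\Big\{p_\bl\frac{d_\bn}{d_\bl},\ p_\bn\frac{d_\bl}{d_\bn}\Big\}.
\end{equation}
\end{lem}

\begin{proof}
For $\alpha=(\bl,i,j)$ put $e_\alpha(U)=\sqrt{d_\bl}\,(U_\bl)_{ij}$ and $\sigma_\alpha=p_\bl/d_\bl^2$.
Then $\ket{\psi_U}=\sum_\alpha\sqrt{\sigma_\alpha}\,e_\alpha(U)\ket\alpha$ and $\sum_\alpha\sigma_\alpha=1$.
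With $X_{\alpha\beta}=\int\bar e_\alpha he_\beta$ we have
$\int hF=\sum_{\alpha,\beta}\sqrt{\sigma_\alpha\sigma_\beta}\,E_{\alpha\beta}X_{\alpha\beta}$.
Write $\sigma_\alpha\sigma_\beta$ as the product of the larger and the smaller of the two numbers.
Since $\sum_{\alpha,\beta}(\sigma_\alpha+\sigma_\beta)|E_{\alpha\beta}|^2\le2$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big|\int hF\Big|^2\le2\sum_{\alpha,\beta}\min\{\sigma_\alpha,\sigma_\beta\}\,|X_{\alpha\beta}|^2 .
\end{equation}
Summing over the indices $\beta$ that belong to $\bl$ gives $\sum_\beta e_\beta(VZ)\bar e_\beta(V)=d_\bl\chi_\bl(Z)$.
Hence the sum of $|X_{\alpha\beta}|^2$ over $\alpha$ in $\bn$ and $\beta$ in $\bl$ equals
\[
d_\bl d_\bn\iint h(VZ)\,\bar h(V)\,\chi_\bl(Z)\,\bar\chi_\bn(Z)\dd V\dd Z .
\]
We may average $h(VZ)$ over the conjugacy class of $Z$, which turns it into $h(V)\chi_\bmu(Z)/d_\bmu$.
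The expression then equals $d_\bl d_\bn c^\bn_{\bl\bmu}/d_\bmu$.
Substituting this in \eqref{eq:cs} proves the lemma.
\end{proof}

A partition with $n$ boxes has only $O(\sqrt n)$ corners, and this limits the number of terms in \eqref{eq:fourier}.
For $n\ge1$ define
\[
R=5\sqrt n,\qquad \Delta_s(x)=\prod_{j=0}^{s-1}\frac{x+j}{1+j},\qquad
\beta_s=\frac{\Delta_s(R)}{\Delta_s(d-1)} .
\]

\begin{lem}\label{lem:corner}
Let $d\ge3$.
In Lemma~\ref{lem:fourier}, suppose that $F$ has degree $n$ and that all $k$ entries of $\bmu$ equal $\mu(s,t)$.
Then $|\int hF|\le\sqrt2\,(\beta_s\beta_t)^{k/2}$.
\end{lem}

\begin{proof}
A partition with at most $n$ boxes has at most $\sqrt{2n}+1\le R/2$ distinct entries, counting zero.
By Pieri's rule, its tensor product with $\mathrm{Sym}^s$ has at most $\Delta_s(R)$ components, each with at most $R$ distinct entries.
Tensoring one of these with $\overline{\mathrm{Sym}^t}$ gives at most $\Delta_t(R)$ components.
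By \eqref{eq:dimmu}, we obtain
$\sum_\bn c^\bn_{\bl\bmu}\le(\beta_s\beta_t)^kd_\bmu$ whenever $p_\bl>0$.
The same argument for the dual irrep gives $\sum_\bl c^\bn_{\bl\bmu}\le(\beta_s\beta_t)^kd_\bmu$ whenever $p_\bn>0$.
The minimum in \eqref{eq:fourier} is at most $\sqrt{p_\bl p_\bn}\le(p_\bl+p_\bn)/2$, and the claim follows.
\end{proof}

The hard problem is a form of pointer chasing.
Let $d$ be even, let $k=q-1$, and fix a unit vector $e$ and a projector $\Pi$ of rank $d/2$ in $\C^d$.
The unknown unitary has the form
\[
U_0\oplus U_1\oplus\dots\oplus U_k\oplus\1,\qquad U_i\in\Un(d),
\]
where the identity block may have any size, including zero.
It is promised that $U_k\cdots U_1U_0e$ lies either in the range of $\Pi$ (accept) or in its kernel (reject).
A sequential tester solves the problem without error with $q$ queries: it passes $e$ through the blocks in turn and measures $\Pi$.

\begin{thm}\label{thm:lower}
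For $q\ge2$ and even $d$, every parallel tester for this problem makes more than $2^{-17}(d-1)^{2-1/(q-1)}$ queries.
\end{thm}

\begin{proof}
Put $b=d-1$, and suppose that a tester makes $n$ queries with $1\le n\le2^{-17}b^{2-1/k}$.
Then
\begin{equation}\label{eq:R}
5\le R\le2^{-6}\,b^{1-1/(2k)} .
\end{equation}
For $U=(U_1,\dots,U_k)\in G$, let $F(U)$ be the acceptance probability on the unitary
\[
A_1\dg\oplus A_2\dg U_1A_1\oplus\dots\oplus A_{k+1}\dg U_kA_k\oplus\1,
\]
averaged over independent Haar-random $A_1,\dots,A_k$, with $A_{k+1}=\1$.
The factors $A_i\dg$ act after the queries and can be absorbed into the measurement.
So $F$ is canonical of degree $n$ by Lemma~\ref{lem:canon}.

The ordered product of the blocks is $Y=U_k\cdots U_1$, regardless of the $A_i$.
Put $y=Ye$ and $t=\bra y\Pi\ket y$.
Then $F(U)\ge2/3$ if $t=1$, and $F(U)\le1/3$ if $t=0$.
Averaging $F$ over $U_1,\dots,U_{k-1}$ at fixed $Y$ gives a polynomial in the entries of $Y$ and $\bar Y$.
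Average this further over right multiplication by the stabilizer of $e$, and over left multiplication by the unitaries commuting with $\Pi$.
The result is a polynomial $\varphi(t)$ with $\varphi(1)-\varphi(0)\ge1/3$.

Under the Haar measure $t$ has the distribution $\mathrm{Beta}(d/2,d/2)$.
Let $P_a$ be the orthonormal polynomials of this distribution.
The variable $2t-1$ is distributed as a coordinate on the unit sphere of $\mathbb R^{d+1}$.
Hence $P_a(0)^2=P_a(1)^2$ is the dimension of the space of spherical harmonics of degree $a$ on that sphere, and
\begin{equation}\label{eq:Pa}
P_a(0)^2=P_a(1)^2\le\binom{a+d}a\le(a+1)^2\Delta_a(b).
\end{equation}
As a function of $y$, the polynomial $P_a(t)$ has bidegree $(a,a)$ on the sphere.
It is orthogonal to every polynomial of bidegree $(a-1,a-1)$, because averaging the latter over the unitaries commuting with $\Pi$ gives a polynomial of degree less than $a$ in $t$.
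So it lies in the irrep $\mu(a,a)$.
As a function of $U$, it is then a unit-norm combination of matrix entries of $(\mu(a,a),\dots,\mu(a,a))$.
The coefficient of $P_a$ in $\varphi$ is $\int P_a(t)F$, and Lemma~\ref{lem:corner} gives
\begin{equation}\label{eq:sum}
\frac13\le2\sqrt2\sum_{a\ge1}|P_a(1)|\,\beta_a^k .
\end{equation}

It remains to bound $\beta_a$.
The function $u\mapsto\ln\Delta_a(\exp u)$ is convex and vanishes at $u=0$, so
\[
\Delta_a(x)\le\Delta_a(b)^{\ln x/\ln b}\qquad(1\le x\le b).
\]
For $x=2$ this says $a+1\le\Delta_a(b)^{\ln2/\ln b}$.
For $x=R$ it then gives, by \eqref{eq:R},
\[
\beta_a\le\Delta_a(b)^{-1/(2k)}(a+1)^{-6}.
\]
By \eqref{eq:Pa}, the right side of \eqref{eq:sum} is at most $2\sqrt2\sum_{a\ge1}(a+1)^{-5}<0.11$, a contradiction.
\end{proof}

\begin{coro}\label{cor:main}
The bounds \eqref{eq:main} hold.
In particular, $P(d,q)=\Theta(d^{2-1/(q-1)})$ for every fixed $q\ge2$, and this remains true if only properties of unitary channels are considered.
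\end{coro}

\begin{proof}
For the upper bound use Theorem~\ref{thm:upper} with $\eta=1/6$.
For the lower bound use Theorem~\ref{thm:lower} with blocks of dimension $d_0=2\lfloor d/(2q)\rfloor$, which satisfies $d_0-1\ge d/(4q)$ when $d\ge4q$.
\end{proof}

Taking $q=\lceil\log_2d\rceil$ gives a problem that is solved with logarithmically many sequential queries and needs $\Omega(d^2/\log^2d)$ parallel ones.
This is within logarithmic factors of the $O(d^2)$ parallel queries that learn the whole unitary to constant accuracy \cite{HLY}.

\section{Testing a product of unitary quantum channels}\label{sec4}

We are now given $q\ge2$ unknown unitaries $U_1,\dots,U_q\in\Un(d)$.
Write
\[
\tau=\tfrac1d\tr(U_1\cdots U_q),\qquad m=\max\{4,\lceil4q/3\rceil\},
\]
so that $\dist(U_1\cdots U_q,\1)^2=1-|\tau|^2$.
A sequential tester can prepare the Choi state of the product and project it onto $\Phi$, which succeeds with probability $|\tau|^2$.
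So it needs $O(1)$ queries when $q$ and the thresholds are fixed.

The parallel tester estimates $\tau$ by an operator $T$ that need not be normal.
Its two second moments $\av{T\dg T}$ and $\av{TT\dg}$ must both be controlled.
Fermionic probes let us move noise from one to the other by changing the filling.
This uses the fact that holes transform under $\bar U$, which also underlies the conjugation protocol of \cite{MSM}.

\begin{thm}\label{thm:produpper}
For fixed $q\ge2$ and $\eta>0$ there is a parallel algorithm that makes $O(d^{2-4/m})$ queries and estimates $|\tau|^2$ with error less than $\eta$ with probability at least $9/10$.
\end{thm}

\begin{proof}
Let $\mathcal F=\bigoplus_j\Lambda^j\C^d$, with number operator $\hat n$ and annihilation operators $c_1,\dots,c_d$, which are real in the occupation basis.
The action $\Gamma(U)=\bigoplus_j\Lambda^jU$ satisfies $\Gamma(U)\dg c_i\Gamma(U)=\sum_jU_{ij}c_j$.
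We first assume that $\Gamma(U)$ can be applied, and count the queries at the end.
For $\kappa>0$ define
\[
\omega=\frac{\kappa^{\hat n}}{(1+\kappa)^d},\qquad
\ket{\Omega_U}=\kett{\Gamma(U)\omega^{1/2}}\in\mathcal F\otimes\mathcal F,\qquad
z_{ij}=\frac{1+\kappa}{\sqrt\kappa}\,c_i\otimes c_j .
\]
Since $c_i\omega^{1/2}=\sqrt\kappa\,\omega^{1/2}c_i$, we have
\[
z_{ij}\ket{\Omega_\1}=(1+\kappa)\kett{\omega^{1/2}c_ic_j\dg},\qquad
z_{ij}\dg\ket{\Omega_\1}=(1+\kappa^{-1})\kett{\omega^{1/2}c_i\dg c_j}.
\]
Wick's rule for $\omega$, with $\tr(\omega c_i\dg c_j)=\delta_{ij}\kappa/(1+\kappa)$, gives the first two moments of $z$ in $\Omega_\1$.
Passing to $\Omega_U$ multiplies the matrix $z$ on the left by $U$.
If $Z_{ij}$ is the average of $z_{ij}$ over $N$ copies of $\Omega_U$, we obtain $\av{Z_{ij}}=U_{ij}$ and
\begin{equation}\label{eq:wick}
\av{Z_{ij}\dg Z_{kl}}=\bar U_{ij}U_{kl}+\frac\kappa N\,\delta_{ik}\delta_{jl},\qquad
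\av{Z_{ij}Z_{kl}\dg}=U_{ij}\bar U_{kl}+\frac1{\kappa N}\,\delta_{ik}\delta_{jl}.
\end{equation}

Construct such a matrix of operators $Z^{(i)}$ for each $U_i$, on separate systems and with parameters $\kappa_i,N_i$.
Put $T=\frac1d\sum_{j_1,\dots,j_q}Z^{(1)}_{j_1j_2}\cdots Z^{(q)}_{j_qj_1}$, so that $\av T=\tau$.
To compute the second moments, expand \eqref{eq:wick} and let $S$ be the set of factors that contribute the term with the two deltas.
For $S\ne\emptyset$, the sum over indices is a product of the squared Frobenius norms of $|S|$ unitaries, and equals $d^{|S|}$.
Hence
\begin{equation}\label{eq:TT}
\av{T\dg T}=|\tau|^2+\frac1{d^2}\sum_{S\ne\emptyset}\prod_{i\in S}\frac{d\kappa_i}{N_i},\qquad
\av{TT\dg}=|\tau|^2+\frac1{d^2}\sum_{S\ne\emptyset}\prod_{i\in S}\frac d{\kappa_iN_i}.
\end{equation}

Let $\xi=d^{4/m}\le d$, $j=m-q$ and $\theta=(q-m/2)/j$.
Since $4q/3\le m\le2q$, we have $1\le j\le q$ and $0\le\theta\le1$.
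For a large constant $L$ choose the parameters as follows.
\[
\begin{array}{c|cc|cc}
 &\kappa_i&N_i&\text{bound on }d\kappa_i/N_i&\text{bound on }d/(\kappa_iN_i)\\ \hline
i\le j&\xi^{\theta}&\lceil Ld/\xi\rceil&\xi^{1+\theta}/L&\xi^{1-\theta}/L\\
i>j&\xi^{-1/2}&\lceil Ld/\sqrt\xi\,\rceil&1/L&\xi/L
\end{array}
\]
In each of the last two columns the exponents of $\xi$ are nonnegative, and they add up over $i$ to $m/2$.
As $\xi^{m/2}=d^2$, both moments in \eqref{eq:TT} are at most $|\tau|^2+\delta$, where $\delta=(1+1/L)^q-1$.

Take two independent copies of the whole construction and measure
\[
O=\tfrac12(T\otimes T\dg+T\dg\otimes T).
\]
Its mean is $|\tau|^2$.
By the triangle inequality $\av{O^2}\le\av{T\dg T}\av{TT\dg}$, so its variance is at most $2\delta+\delta^2$.
Choose $L$ so that this is at most $\eta^2/20$.

Finally, let $K_i$ be the total particle number of the registers on which $\Gamma(U_i)$ acts, in both copies together.
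The operator $T$ lowers this number by one and $T\dg$ raises it by one.
So $K_i$ commutes with $O$ as well as with the action of $U_i$, and we may measure it before making any query.
Given its value, these registers form a direct sum of spaces $\Lambda^{a_1}\C^d\otimes\Lambda^{a_2}\C^d\otimes\cdots$ with $a_1+a_2+\dots=K_i$.
Keep $(a_1,a_2,\dots)$ coherently in an ancilla and embed each summand in $(\C^d)^{\otimes K_i}$.
The required action is then that of $K_i$ parallel queries to $U_i$.

The mean of $K_i$ is $2N_id\kappa_i/(1+\kappa_i)=O(d^2/\xi)$.
We abort if some $K_i$ exceeds $20q$ times its mean, which happens with probability at most $1/20$.
Together with Chebyshev's inequality, this bounds the failure probability by $1/10$.
\end{proof}

For two unitaries the matching lower bound has a short proof, which also covers exact certification.

\begin{prop}\label{prop:inverse}
For fixed $0<\eps<1$, every parallel tester that distinguishes $UV=\1$ from $\dist(UV,\1)\ge\eps$ makes $\Omega(d)$ queries.
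\end{prop}

\begin{proof}
Suppose that at most $n\le d/50$ queries are made to each unitary.
We compare $(U,U\dg)$, for Haar-random $U$, with an independent Haar-random pair $(U,V)$.
In the second case $\E|\tr(UV)|^2=1$, so the pair is $\eps$-far with probability $1-O(d^{-2})$.
For large $d$ the two acceptance probabilities must therefore differ by at least $1/4$.

Both distributions are invariant under $(U,V)\mapsto(A_2\dg UA_1,A_1\dg VA_2)$.
By Lemma~\ref{lem:canon} we may assume that the probe is canonical, with weights $p_{\ld\nu}$.
Let $\rho_1$ and $\rho_0$ be the average output states in the first and second case.

When $V=U\dg$, the sector $(\ld,\nu)$ is, after reordering registers, proportional to $\kett{U_\ld\otimes\bar U_\nu}$.
This representation contains the irrep $\gamma=(\ld_1,\ld_2,\dots,0,\dots,-\nu_2,-\nu_1)$ exactly once, and $\gamma$ determines $(\ld,\nu)$.
Let $Q_{\ld\nu}$ project both the row and the column register onto this component, and put $Q=\bigoplus Q_{\ld\nu}$.
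Schur orthogonality gives
\[
Q\rho_1Q=\bigoplus\frac{p_{\ld\nu}\,Q_{\ld\nu}}{d_\ld d_\nu d_\gamma}\ \ge\
\bigoplus\frac{p_{\ld\nu}\,Q_{\ld\nu}}{(d_\ld d_\nu)^2}=Q\rho_0Q .
\]
By \eqref{eq:weyl}, with $x_{ij}=d+1-i-j\ge d/2$ and the product taken over the nonzero parts of $\ld$ and $\nu$,
\[
\frac{d_\gamma}{d_\ld d_\nu}=\prod_{i,j}\Big(1-\frac{\ld_i\nu_j}{(x_{ij}+\ld_i)(x_{ij}+\nu_j)}\Big)\ge1-\frac{4n^2}{d^2}.
\]
Since $Q_{\ld\nu}$ has rank $d_\gamma^2$, it follows that $\tr(Q\rho_1)\ge\tr(Q\rho_0)\ge1-\delta$ with $\delta=8n^2/d^2$.
The gentle measurement lemma gives $\|\rho_i-Q\rho_iQ\|_1\le2\sqrt\delta$.
Hence $\frac12\|\rho_1-\rho_0\|_1\le2\sqrt\delta+\delta/2<1/4$, a contradiction.
\end{proof}

For longer products we plant fixed vectors of the product one at a time.
The next lemma bounds the effect of one step.

\begin{lem}\label{lem:step}
Let $q\ge3$ and $1\le n\le(d-1)^2/400$.
Let $\pi$ be a unitary representation of $\Un(d)^q$ of degree at most $n$, and put $F_0(V)=\bra v\pi(V)\dg E\,\pi(V)\ket v$ for a unit vector $v$ and an effect $E$.
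Let $V$ be Haar-random, and let
\[
V_i'=K_i\dg(1\oplus W_i)K_{i+1}\qquad(1\le i\le q,\ K_{q+1}=K_1),
\]
where $K_i\in\Un(d)$ and $W_i\in\Un(d-1)$ are independent and Haar-random.
Then
\[
|\E F_0(V')-\E F_0(V)|\le C_q\,(\sqrt n/d)^{m/2},
\]
where $C_q$ depends only on $q$.
\end{lem}

\begin{proof}
Put $\rho=\sqrt n/d<1$.
Both distributions are invariant under $V_i\mapsto A_{i-1}\dg V_iA_i$, with $A_0=A_q$.
By Lemma~\ref{lem:canon} we may replace $F_0$ by a canonical function $F$ of degree $n$.

Under either distribution, the first $q-1$ unitaries are independent, Haar-random, and independent of the product $g$ of all $q$.
For $V$ the product is Haar-random.
For $V'$ it is a random conjugate of $1\oplus W$, with $W$ Haar-random in $\Un(d-1)$.
In the latter case $\E\chi_\mu(g)$ is the dimension of the space of $\Un(d-1)$-fixed vectors in $\mu$.
This is $1$ if $\mu=\mu(s,t)$ for some $s,t$, and $0$ otherwise.
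The average of $F$ at fixed $g$ is a polynomial in $g$ and $\bar g$, so its Fourier expansion is finite and gives
\begin{equation}\label{eq:expand}
|\E F(V')-\E F(V)|\le\sum_{(s,t)\ne(0,0)}I_{s,t},\qquad
I_{s,t}=\Big|\int\chi_{\mu(s,t)}(V_1\cdots V_q)\,F(V)\dd V\Big| .
\end{equation}
The function $\chi_\mu(V_1\cdots V_q)$ has norm $1$ and is a combination of matrix entries of $(\mu,\dots,\mu)$.
So Lemmas~\ref{lem:fourier} and~\ref{lem:corner} apply to it.

We first treat the terms with $s+t\ge2$.
By assumption $d-1\ge4R$, so $\beta_1\le1/4$ and $(R+j)/(d-1+j)\le(1+j)/(4+j)$.
Hence
\[
\sum_{s\ge2}\beta_s\le\beta_2\sum_{s\ge2}\frac{60}{(s+1)(s+2)(s+3)}\le3\beta_2\le6\beta_1^2 .
\]
It follows that $\sum_{s\ge0}\beta_s\le2$ and $\sum_{s+t\ge2}\beta_s\beta_t\le25\beta_1^2$.
Since $\beta_1\le10\rho$ and $m\le2q$, Lemma~\ref{lem:corner} gives
\begin{equation}\label{eq:higher}
\sum_{s+t\ge2}I_{s,t}\le\sqrt2\,(25\beta_1^2)^{q/2}\le\sqrt2\,50^q\rho^{m/2}.
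\end{equation}

The two remaining terms are equal, because $F$ is real.
By Lemma~\ref{lem:fourier},
\begin{equation}\label{eq:fund}
I_{1,0}^2\le\frac2{d^q}\sum_{\bl,\bn}\min\Big\{p_\bl\frac{d_\bn}{d_\bl},\ p_\bn\frac{d_\bl}{d_\bn}\Big\},
\end{equation}
where each $\nu^i$ is obtained from $\ld^i$ by adding one box and has at most $n$ boxes.
For $J\subseteq\{1,\dots,q\}$ with $|J|=j$, let $\Sigma_J$ be $d^{-q}$ times the part of this sum in which the added box is low exactly for $i\in J$.
We bound $\Sigma_J$ in two ways.

First, bound the minimum by its second argument and sum over $\bl$ at fixed $\bn$.
By \eqref{eq:remove},
\[
\Sigma_J\le(2\rho^2)^{q-j}.
\]
Second, bound the minimum by $(p_\bl+p_\bn)/2$ and count the terms.
A partition with at most $n$ boxes has at most $3\sqrt n$ addable boxes, and at most $3\sqrt n$ removable ones.
A low box of $\nu^i$ lies in one of the first $2n/d$ columns.
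Each column contains at most one addable box and at most one removable box, so there are at most $2n/d$ choices for a low box, whether $\ld^i$ or $\nu^i$ is fixed.
Therefore
\[
\Sigma_J\le(3\rho)^{q-j}(2\rho^2)^j .
\]
Together these give $\Sigma_J\le3^q\rho^{\max\{2(q-j),\,q+j\}}$.
The exponent is an integer, and it is at least
\[
\tfrac13\cdot2(q-j)+\tfrac23(q+j)=\tfrac{4q}3 .
\]
So it is at least $m$, and \eqref{eq:fund} yields $I_{1,0}^2\le2\cdot6^q\rho^m$.
With \eqref{eq:expand} and \eqref{eq:higher}, this proves the lemma.
\end{proof}

\begin{thm}\label{thm:prodlower}
Fix $q\ge2$ and $0<\eps_1<\eps_2<1$.
The parallel query complexity of distinguishing $\dist(U_1\cdots U_q,\1)\le\eps_1$ from $\dist(U_1\cdots U_q,\1)\ge\eps_2$ is $\Theta(d^{2-4/m})$.
For $q\in\{2,3\}$ the same holds with $\eps_1=0$.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:produpper} with $\eta=(\eps_2^2-\eps_1^2)/2$.
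For $q\in\{2,3\}$ we have $m=4$, and the lower bound is Proposition~\ref{prop:inverse}, with $U_3=\1$ if $q=3$.

Let $q\ge4$, and consider a tester with at most $n$ queries to each unitary.
We may assume that $d$ is large and $1\le n\le d^{2-4/m}$.
For $0\le j<d$, let $\mathcal D_j$ be the distribution of
\[
U_i=H_i\dg(\1_j\oplus V_i)H_{i+1}\qquad(1\le i\le q,\ H_{q+1}=H_1),
\]
where $H_i\in\Un(d)$ and $V_i\in\Un(d-j)$ are independent and Haar-random.
Put $D=\lfloor\eps_1^2d/4\rfloor$.
Under $\mathcal D_{d-D}$ we always have $|\tau|\ge1-2D/d$, so the product is $\eps_1$-close to the identity.
Under $\mathcal D_0$ the product is Haar-random, so it is $\eps_2$-far with probability $1-O(d^{-2})$.
The acceptance probabilities under these two distributions differ by at least $1/4$.

Fix $j<d-D$ and condition on the $H_i$, which can then be absorbed into the probe and the measurement.
As a function of $V$, the acceptance probability has the form $F_0$ of Lemma~\ref{lem:step}, in dimension $d-j>D$.
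The condition on $n$ in that lemma holds for large $d$.
Replacing $V$ by $V'$ turns $\mathcal D_j$ into $\mathcal D_{j+1}$, since the factors $\1_j\oplus K_i$ can be absorbed into the $H_i$.
Adding up at most $d$ steps gives
\[
\tfrac14\le d\,C_q\,(\sqrt n/D)^{m/2}.
\]
As $D=\Omega(d)$, this implies $n=\Omega(d^{2-4/m})$.
\end{proof}

The two estimates of $\Sigma_J$ match the two kinds of probes in Theorem~\ref{thm:produpper}.
A low box requires a diagram with more than $d/2$ rows, such as those produced by a densely filled Fock space.
In both the algorithm and the lower bound, the balance is reached when about one third of the unitaries are probed in this way.

\section{Discussion}\label{sec5}

We have determined, for every fixed number of sequential queries, the largest possible parallel cost of a certification problem up to a constant factor.
We have also found the parallel cost of tolerant certification of a product of unitaries.
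Choi states give the optimal exponent in the worst case, while for products we reach the optimal exponent with antisymmetric probes.

Several questions are not settled here.
For $q\ge4$ the lower bound in Theorem~\ref{thm:prodlower} needs $\eps_1>0$, because the planting argument must leave a Haar-random block of dimension $\Omega(d)$.
The upper bound does hold for $\eps_1=0$, but we have not shown that it is optimal in that case.
We have not optimized the dependence on the thresholds, and the two sides of \eqref{eq:main} differ by a polynomial factor in $q$.
Our algorithms use ancillas and collective measurements, and we make no claim about their gate complexity.

It would be interesting to treat words that contain inverses.
In such a word two unitaries can share an input space, so the reduction to canonical probes no longer applies, and the answer may depend on the order of the letters.
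It would also be interesting to find the optimal tradeoff for testers that use a bounded number of parallel layers.

\end{document}
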